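# ON THE QUERY COMPLEXITY OF CONTEXT DEPENDENCE IN SHAPLEY EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley context variance measures how much an interaction effect changes across the contexts that a Shapley explanation averages, and it has been proposed as a guide for scalable higher-order analysis. We determine how many model evaluations this diagnostic requires. Consider black-box games on $n$ players with values in $[-1,1]$, a fixed order $k$, and a fixed additive accuracy below $1/2$. Estimating all order-$k$ context variances takes $\Theta(n^{\lceil k/2\rceil}\log n)$ evaluations in the worst case, whereas the existing permutation estimator uses at least $\binom nk$. More generally, for $1\le m\le 2^k$, estimating all $m$-th moments of order-$k$ effects takes $\Theta(n^{k-\rho(k,m)}\log n)$ evaluations, where $\rho(k,m)$ is the smallest covering radius of a binary code with length $k$ and $m$ words. The upper bounds are nonadaptive, and the lower bounds hold for adaptive randomized algorithms. For the variance, we also determine the dependence on the accuracy, up to logarithmic factors, between $n^{-1/k}$ and a small constant. Finally, we construct games in which one coalition has asymptotically twice the variance of any other of its order, yet finding it takes $\Omega(n^{\lceil k/2\rceil})$ evaluations even when all lower-order means and variances are supplied with exponentially small error.

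## 1 INTRODUCTION

Shapley values and Shapley-Taylor interactions describe a feature or coalition by the mean of an effect over random contexts (Shapley, 1953; Sundararajan et al., 2020). Anonymous (2026) proposes reporting the variance of this effect as well, and proves that a large *Shapley context variance* forces interaction energy at the next order. That work suggests following large variances from one order to the next as a scalable way to explore interactions. Its estimator computes complete effects for each coalition, so applying it to every coalition of order $k$ takes at least $\binom nk$ model evaluations.

Pairs show that complete effects may be unnecessary. The square of a pairwise effect is a sum of products of two model values. Suppose we evaluate a game $v$ on the $n$ sets that differ from a set $X$ in one player. For every $i\in X$ and $j\notin X$, the product $v(X\setminus i)\,v(X\cup j)$ is a term in the squared effect of $\{i,j\}$. Thus, $n$ evaluations can inform on the order of $n^2$ second moments without revealing one complete effect.

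> *How far can model evaluations be shared when measuring context dependence, and can lower-order diagnostics avoid the remaining cost?*

Sharing evaluations is an established idea. For means, it underlies maximum sample reuse (Wang & Jia, 2023) and interaction estimators such as SHAP-IQ and SVARM-IQ (Fumagalli et al., 2023; Kolpaczki et al., 2024). For second moments under product distributions, Saltelli (2002) obtains all pairwise total sensitivity indices from $n+2$ evaluations per sample, and Owen (2013) estimates superset importance by splitting a set of variables into two parts. Our upper bound extends these ideas to higher moments and to the Shapley context distribution.

A separate body of work supplies lower bounds. Uribarri & Matakos (2026) determine the cost of exact Shapley values and interaction indices for games of bounded interaction order. Their targets are linear in the game. Closer to our variance problem is Simon's hidden-period problem (Simon, 1997), for which counting pairs of queries gives a lower bound of order $n^{k/2}$ when the period has weight at most $k$ (Singkanipa et al., 2024). For odd $k$, the isoperimetric inequalities of Rashtchian & Raynaud (2019) improve this count to order $n^{\lceil k/2\rceil}/\log n$. These arguments concern pairs of queries only and do not reach the tight order for the variance. We know of no earlier query lower bound for context variance or its higher-moment analogues.

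We give matching upper and lower bounds for bounded games at fixed order $k$ and fixed accuracy, for every moment $m\le 2^k$. The exponent of $n$ is determined by an optimal covering code. It is $0$ for means, $\lceil k/2\rceil$ for variances, and reaches $k$ only at $m=2^k$.

We then examine context variance more closely. For accuracies between $n^{-1/k}$ and a small constant, the usual $\varepsilon^{-2}$ dependence fails, beyond logarithmic factors, exactly at even orders $k\ge6$. We also construct a high-variance coalition that lower-order means and variances do not reveal. This example limits the worst-case scalability of variance-guided exploration.

## 2 CONTEXT-WISE EFFECTS AND THEIR MOMENTS

This section writes moments of context-wise effects as correlations of game values and specifies the query model.

### 2.1 Moments as Correlations

Let $N=[n]=\{1,\dots,n\}$ and $v:2^N\to[-1,1]$. Following Anonymous (2026), for a nonempty coalition $C$ and a context $T\subseteq N\setminus C$, put

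$$
\Delta_Cv(T)=\sum_{B\subseteq C}(-1)^{|C|-|B|}v(T\cup B),
\qquad
p_C(T)=\frac{|C|}{n}\binom{n-1}{|T|}^{-1}.
$$

We call $\{T\cup B:B\subseteq C\}$ a *$C$-subcube*. The distribution $p_C$ is the law of the set of players that come before all of $C$ in a uniform permutation. For $|C|=k$ and $0\le t\le n-k$,

$$
\Pr_{T\sim p_C}(|T|=t)=\frac kn\prod_{j=1}^{k-1}\frac{n-t-j}{n-j}\le\frac kn. \tag{1}
$$

Define $M_C^{(m)}=\mathbb E_{T\sim p_C}[\Delta_Cv(T)^m]$. The mean effect, interaction energy, and context variance are

$$
\mu_C=M_C^{(1)},\qquad \mathcal E_C=M_C^{(2)},\qquad \sigma_C^2=\mathcal E_C-\mu_C^2.
$$

For $C=\{c_1<\dots<c_k\}$ and $A\subseteq[k]$, write $C[A]=\{c_i:i\in A\}$. Expanding the $m$-th power expresses $M_C^{(m)}$ as a signed sum of the $2^{km}$ correlations

$$
\Gamma_C(A_1,\dots,A_m)=\mathbb E_{T\sim p_C}\prod_{i=1}^m v(T\cup C[A_i]),
\qquad A_1,\dots,A_m\subseteq[k]. \tag{2}
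$$

### 2.2 Cost as the Number of Evaluations

An algorithm queries sets $S$ and receives $v(S)$. It may be randomized and adaptive. It estimates a statistic to accuracy $\varepsilon$ if, for every game, with probability at least $2/3$ its estimates for all $\binom nk$ coalitions have additive error at most $\varepsilon$.

Let $Q_m(n,k,\varepsilon)$ and $Q_{\mathrm{var}}(n,k,\varepsilon)$ be the least worst-case numbers of queries for $M_C^{(m)}$ and $\sigma_C^2$. We count evaluations only, and not arithmetic. Throughout, $k$ and $m$ are fixed, $n$ is sufficiently large, and implicit constants may depend on the fixed parameters. We write $\binom n{\le R}=\sum_{j\le R}\binom nj$.

## 3 COVERING STRUCTURE IN MOMENT ESTIMATION

Each correlation in Equation (2) involves at most $m$ vertices of a subcube. We show that the cost of a moment is set by how widely $m$ vertices can be spread.

### 3.1 Query Complexity and Covering Radius

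The distance between two sets is the size of their symmetric difference. For a nonempty code $P\subseteq2^{[k]}$, define

$$
\operatorname{rad}(P)=\max_{B\subseteq[k]}\min_{A\in P}|A\triangle B|,
\qquad
\rho(k,m)=\min_{1\le|P|\le m}\operatorname{rad}(P).
$$

**Theorem 3.1 (Query complexity of context-wise moments).** *Fix $k\ge1$, $1\le m\le2^k$, and $0<\varepsilon<1/2$. Then*

$$
Q_m(n,k,\varepsilon)=\Theta\big(n^{k-\rho(k,m)}\log n\big),
\qquad
Q_{\mathrm{var}}(n,k,\varepsilon)=\Theta\big(n^{\lceil k/2\rceil}\log n\big).
$$

*Nonadaptive algorithms attain the upper bounds. The lower bounds hold for adaptive algorithms, even on games with values in $\{-1,1\}$.*

The proof is in Appendix A.3. Since $\rho(k,1)=k$, the case $m=1$ is the familiar logarithmic cost of means under sample reuse.

For second moments, $\rho(k,2)=\lfloor k/2\rfloor$. Two complementary sets attain this radius. Conversely, any two sets have a midpoint within distance $\lceil k/2\rceil$ of both, and the complement of that midpoint is at distance at least $\lfloor k/2\rfloor$ from both. Table 1 lists further exponents, using known optimal covering codes (Cohen et al., 1997).

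*Table 1: The exponent $k-\rho(k,m)$. Dashes mark $m>2^k$.*

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=7$ | $m=8$ | $m=16$ |
|---|---|---|---|---|---|---|---|
| $k=2$ | 0 | 1 | 1 | 2 | – | – | – |
| $k=3$ | 0 | 2 | 2 | 2 | 2 | 3 | – |
| $k=4$ | 0 | 2 | 2 | 3 | 3 | 3 | 4 |
| $k=5$ | 0 | 3 | 3 | 3 | 4 | 4 | 4 |

The theorem also compares a diagnostic with the inspection that it is meant to guide. At fixed accuracy per coalition, all pairwise energies cost $\Theta(n\log n)$ evaluations, the same order as the singleton variances. The same holds from any odd order to the next. From an even order to the next, the variances are cheaper by a factor of order $n$.

### 3.2 Sharing Evaluations Across Coalitions

To estimate a correlation, we choose a vertex $Z\subseteq[k]$ as a center and query sets near a random set $X$. The answers serve every coalition with $X\cap C=C[Z]$.

**Proposition 3.2 (Shared sampling).** *Fix $A_1,\dots,A_m,Z\subseteq[k]$. Let $n^{-2}\le\eta\le1/2$ and $L=1+\log_2(1/\eta)$. With probability at least $1-1/n$, a nonadaptive algorithm estimates $\Gamma_C(A_1,\dots,A_m)$ within $(2k+1)\eta$ for all $|C|=k$, using*

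$$
O\left(\frac{L^4\log n}{\eta^2}\,
\max_{\eta\le q\le1}\ \max_i\ n^{|A_i\triangle Z|}\,q^{2-|A_i\cap Z|}\right) \tag{3}
$$

*evaluations.*

Some vertex is at distance at least $\rho(k,m)$ from every $A_i$. Its complement is a center within distance $k-\rho(k,m)$ of every $A_i$, which gives the exponent in Theorem 3.1. Appendix A.1 describes the estimator.

### 3.3 Limits of Sharing

The lower bound uses the reverse Sauer inequality (Bollobás et al., 1989; Bollobás & Radcliffe, 1995), which is the first assertion below. Appendix A.2 includes a short proof.

**Lemma 3.3 (Counting subcubes).** *A family $\mathcal B\subseteq2^N$ contains a $C$-subcube for at most $|\mathcal B|$ coalitions $C$. Consequently, for $\mathcal A\subseteq2^N$, at most $|\mathcal A|\binom n{\le R}$ coalitions have a subcube all of whose members lie within distance $R$ of $\mathcal A$.*

In particular, computing one complete effect for every order-$k$ coalition takes at least $\binom nk$ distinct evaluations.

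Call $\{T\cup C[A]:A\in P\}$, where $T\cap C=\emptyset$, a *$C$-copy* of the code $P$. Every member of the corresponding subcube is within distance $\operatorname{rad}(P)$ of this copy. Hence $Q$ queries contain $C$-copies for only $O(Qn^{\operatorname{rad}(P)})$ coalitions. Our hard games shift the $m$-th moment of $C$ through parity constraints that can be detected only from a complete copy of an optimal code.

## 4 LIMITS OF VARIANCE-BASED DIAGNOSIS

We now specialize to context variance. We first let the accuracy vary, and then consider finding a single coalition of large variance. Appendix B proves both results.

### 4.1 Dependence on the Accuracy

**Theorem 4.1 (Cost of accurate context variances).** *Fix $k\ge1$. Let $\gamma_k=2$ for odd $k$ and $\gamma_k=\max\{2,k/2\}$ for even $k$. There is $\varepsilon_k>0$ such that, uniformly for $n^{-1/k}\le\varepsilon\le\varepsilon_k$,*

$$
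\Omega\left(\frac{n^{\lceil k/2\rceil}}{\varepsilon^{\gamma_k}\log n}\right)
\le Q_{\mathrm{var}}(n,k,\varepsilon)\le
O\left(\frac{n^{\lceil k/2\rceil}\log^5n}{\varepsilon^{\gamma_k}}\right).
$$

The larger exponent at even $k\ge6$ comes from contexts of size on the order of $\varepsilon n$. They carry enough Shapley weight to affect the answer, but a small set has few members to delete, so its value can be shared among fewer coalitions.

### 4.2 A Coalition Hidden from Lower-Order Diagnostics

Recursive exploration uses low-order statistics to decide which coalitions to extend. In the following example, these statistics are essentially identical for all coalitions of the same size.

**Theorem 4.2 (Hidden context variance).** *Fix $k\ge1$. For all large $n$, there are numbers $e_1,\dots,e_k$ with $e_k=\Theta(1)$, and a random game $v:2^N\to\{-1,0,1\}$ with a uniformly random hidden coalition $C^*$ of size $k$, such that the following hold.*

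1. *With probability $1-o(1)$, every $D$ with $1\le|D|\le k$ satisfies $|\mu_D|\le2^{-n/16}$, every such $D\ne C^*$ satisfies $|\sigma_D^2-e_{|D|}|\le2^{-n/16}$, and $\sigma_{C^*}^2=(2+o(1))e_k$.*
2. *An algorithm making at most $Q$ queries outputs $C^*$ with probability at most*
$$
\Big(1+Q\tbinom n{\le\lfloor k/2\rfloor}\Big)\Big/\tbinom nk.
$$

Finding an order-$k$ coalition with at least $51\%$ of the largest order-$k$ variance therefore requires $\Omega(n^{\lceil k/2\rceil})$ evaluations in the worst case. This remains true given an oracle, accurate to $2^{-n/16}$, for all means through order $k$ and all variances below order $k$. That oracle may answer $0$ and $e_{|D|}$ regardless of $C^*$.

## 5 CONCLUSION

For bounded black-box games at fixed order $k$ and fixed accuracy, covering codes determine the query complexity of the first $2^k$ moments of context-wise effects. Context variance needs about the square root of the evaluations used by direct estimation at even orders, and no adaptive method improves on $n^{\lceil k/2\rceil}\log n$ at any order. Lower-order means and variances do not remove the polynomial cost of finding a high-variance coalition.

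These are asymptotic worst-case results, with constants that grow with $k$. They are compatible with successful variance-guided exploration on particular models. A guarantee with a smaller exponent, however, must use assumptions beyond boundedness.

## A PROOFS FOR MOMENT ESTIMATION

### A.1 Proof of Proposition 3.2

*Proof.* Discard the context sizes $t$ with $t+1\le\eta n$ or $n-t\le\eta n$. By Equation (1), this changes $\Gamma_C$ by at most $2k\eta$. Divide the remaining sizes in $\{0,\dots,n-k\}$ into strata

$$
I_q=\{t:qn/2<t+1\le qn\},\qquad q=1,\tfrac12,\tfrac14,\dots.
$$

At most $L$ strata are nonempty. Each nonempty stratum has $q>\eta$, $1\le|I_q|\le qn$, and probability at most $kq$. It suffices to estimate each stratum's contribution within $\eta/L$.

Fix a stratum and put $z=|Z|$. Give each $X\subseteq N$ with $|X|-z\in I_q$ the weight $\frac kn\binom{n-1}{|X|-z}^{-1}$. The total weight is

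$$
\Lambda=\frac kn\sum_{t\in I_q}\binom n{t+z}\Big/\binom{n-1}t=O(Lq^{1-z}).
$$

Indeed, for $z\ge1$ the ratio is at most $(n/(t+1))^z\le(2/q)^z$. For $z=0$ it equals $n/(n-t)$. This is at most $2$ when $q\le1/2$, while for $q=1$ we use $\sum_{\eta n<j\le n}1/j\le L$.

Draw $X$ proportionally to its weight, and define

$$
\xi_C=\Lambda\,\mathbf 1\{X\cap C=C[Z]\}\prod_{i=1}^m v\big((X\setminus C)\cup C[A_i]\big).
$$

The set $X=T\cup C[Z]$ has weight $p_C(T)$, so $\mathbb E\xi_C$ is the stratum's contribution to $\Gamma_C$. Moreover, $|\xi_C|\le\Lambda$ and $\mathbb E\xi_C^2\le\Lambda kq$. By Bernstein's inequality, averaging

$$
O\left(\Big(\frac{\Lambda qL^2}{\eta^2}+\frac{\Lambda L}{\eta}\Big)\log n\right)
=O\big(L^3q^{2-z}\eta^{-2}\log n\big)
$$

independent draws gives error at most $\eta/L$, except with probability $n^{-k-1}/L$. A union bound covers all coalitions and strata.

For each draw and each $i$, query every set obtained from $X$ by deleting $|Z\setminus A_i|$ players and inserting $|A_i\setminus Z|$ players. These values determine $\xi_C$ for all $C$. Since $|X|\le(k+1)qn$, the number of sets for index $i$ is $O(n^{|A_i\triangle Z|}q^{|Z\setminus A_i|})$. Multiplying by the number of draws and summing over strata gives Equation (3). □

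### A.2 Proof of Lemma 3.3

*Proof.* For each $C$ with a subcube in $\mathcal B$, fix the context $T_C$ of one such subcube. The linear functional $\ell_C(v)=\Delta_Cv(T_C)$ depends only on the values of $v$ on $\mathcal B$. For the unanimity game $u_D(S)=\mathbf 1\{D\subseteq S\}$,

$$
\Delta_Cu_D(T)=\mathbf 1\{C\subseteq D\subseteq C\cup T\}. \tag{4}
$$

When these coalitions are ordered by size, the matrix $(\ell_C(u_D))_{C,D}$ is therefore triangular with unit diagonal. The functionals are linearly independent, so there are at most $|\mathcal B|$ of them.

For the second assertion, let $\mathcal B$ consist of all sets within distance $R$ of $\mathcal A$. □

### A.3 Proof of Theorem 3.1

We first describe the parity constraints used in the lower bound. Let $P\subseteq2^{[k]}$ have at least two members, and let $W\subseteq N$. For a family $\mathcal D$ of disjoint $k$-subsets of $W$, let $V(\mathcal D)$ be the space of functions $f:2^W\to\mathbb F_2$ that sum to zero on every $D$-copy of $P$ in $2^W$, for every $D\in\mathcal D$.

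**Lemma A.1 (Effect of one additional coalition).** *Let $U=\bigcup_{D\in\mathcal D}D$, and let $C\subseteq W\setminus U$ have size $k$. Let $f$ and $f'$ be uniform in $V(\mathcal D)$ and $V(\mathcal D\cup\{C\})$, respectively.*

1. *If $\mathcal A\subseteq2^W$ and $\{S\setminus U:S\in\mathcal A\}$ contains no $C$-copy of $P$, then the restrictions of $f$ and $f'$ to $\mathcal A$ have the same law.*
2. *On any one $C$-subcube, the values of $f$ are independent uniform bits. Those of $f'$ are uniform subject only to having sum zero on the copy of $P$.*

*Proof.* Let $H$ be the space of functions $2^U\to\mathbb F_2$ satisfying the constraints of $\mathcal D$. Identify $f$ with the map

$$
F:2^{W\setminus U}\to H,\qquad F(S)(B)=f(S\cup B).
$$

The values of $F$ are independent and uniform in $H$. Adding $C$ requires them to sum to zero on each $C$-copy of $P$. These copies are pairwise disjoint, and any proper subset of a uniform zero-sum tuple consists of independent uniform elements. This proves the first assertion.

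Next, fix $B\subseteq U$. Because $|P|\ge2$, for each $D\in\mathcal D$ there is $h_D:2^D\to\mathbb F_2$ with $\sum_{A\in P}h_D(D[A])=0$ and $h_D(B\cap D)=1$. The function $B'\mapsto\prod_Dh_D(B'\cap D)$ belongs to $H$ and equals $1$ at $B$. Thus, evaluation at $B$ maps $H$ onto $\mathbb F_2$. Applied coordinatewise, it maps uniform tuples to uniform tuples and uniform zero-sum tuples to uniform zero-sum tuples. This proves the second assertion. □

*Proof sketch for Theorem 3.1.* The upper bound follows from Proposition 3.2. For $m\ge2$, the lower bound has three steps.

1. Plant about $\sqrt n$ disjoint coalitions, each active in a random half of many independent regions.
2. Show that planting shifts the $m$-th moment by about $m!/2$.
3. Show that an algorithm must find copies of the code in $\Omega(\log n)$ regions for an average candidate coalition, and apply Lemma 3.3.

The last step is a change-of-measure argument of the kind used for bandit lower bounds (Mannor & Tsitsiklis, 2004).

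*Proof of Theorem 3.1.* Write $\rho=\rho(k,m)$.

**Upper bounds.** For each tuple in Equation (2), choose $Z$ within distance $k-\rho$ of all its members, as in Section 3.2. Proposition 3.2 with a sufficiently small constant $\eta$ gives all $m$-th moments with $O(n^{k-\rho}\log n)$ evaluations. Since $|\mu_C|\le2^k$, the first two moments to sufficiently small constant accuracy also give the variances.

**Lower bound for means.** For $v=2u_C-1$ with $|C|=k$, Equation (4) gives $\mu_D=2\cdot\mathbf 1\{D=C\}$ for all $|D|=k$. Accurate estimates identify $C$. With $Q$ binary answers, a uniformly random $C$ is identified with probability at most $2^Q/\binom nk$. Hence $Q=\Omega(\log n)$.

**The games for $m\ge2$.** Choose $P$ with exactly $m$ members and covering radius $\rho$. This is possible because $m\le2^k$ and adding words cannot increase the radius.

Partition $N=Y\cup W$ with $|Y|=\lfloor n/2\rfloor$. Call $S\cap Y$ the *region* of $S$. To *plant* a family $\mathcal C$ of disjoint $k$-subsets of $W$, proceed independently for each $y\subseteq Y$. Choose a uniformly random subfamily $\mathcal C_y\subseteq\mathcal C$ of active coalitions, and then a uniform $f_y\in V(\mathcal C_y)$. Set

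$$
v(S)=(-1)^{f_{S\cap Y}(S\cap W)}.
$$

**Separation of the moments.** Let $(s_A)_{A\subseteq[k]}$ be independent uniform signs. Put $\Delta=\sum_A(-1)^{k-|A|}s_A$ and $b_0=\mathbb E\Delta^m$. Conditioning on $\prod_{A\in P}s_A=1$ multiplies their density by $1+\prod_{A\in P}s_A$. It therefore changes the $m$-th moment by

$$
\kappa=\mathbb E\Big[\Delta^m\prod_{A\in P}s_A\Big]
=m!\prod_{A\in P}(-1)^{k-|A|}.
$$

The equality holds because a term of $\Delta^m$ contributes only when its $m$ factors list each member of $P$ once.

By Lemma A.1(2), a planted coalition has expected moment $b_1=b_0+\kappa/2$. A $k$-subset of $W$ disjoint from all planted coalitions has expected moment $b_0$. In both cases $\mathbb E\mu_C=0$. Note that $|b_1-b_0|\ge1>2\varepsilon$.

For $C\subseteq W$, restricting a uniform permutation to $Y\cup C$ gives

$$
w_y:=\Pr_{T\sim p_C}(T\cap Y=y)
=\frac{k}{|Y|+k}\binom{|Y|+k-1}{|y|}^{-1}\le\frac{2k}{n}.
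$$

Both $M_C^{(m)}$ and $\mu_C$ are sums of independent regional contributions of size $O(w_y)$. Their variances over the random game are thus $O(\sum_yw_y^2)=O(1/n)$.

By Chebyshev's inequality, for any $O(\sqrt n)$ coalitions of the two types above, these quantities are all within any fixed tolerance of their expectations with probability $1-o(1)$. For $m=2$, it follows that $\sigma_C^2$ is also close to $b_1$ or $b_0$, according to the type. The remaining argument therefore applies to both moments and variances.

**Change of measure.** Consider a successful algorithm making at most $Q$ queries. Say that it *flags* $C$ if its estimate is closer to $b_1$ than to $b_0$.

Let $r=\lfloor\sqrt n\rfloor$, and draw a uniformly random sequence $C_1,\dots,C_r$ of disjoint $k$-subsets of $W$. Let $\mathbb P$ be the joint law of this sequence, the algorithm's random seed, and its transcript when all $r$ coalitions are planted. Let $\mathbb P'$ be that law when only $C_1,\dots,C_{r-1}$ are planted.

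Let $E_j$ be the event that $C_j$ is the only unflagged member of the sequence. These events are disjoint and, under $\mathbb P$, equally likely. Together with the separation above, this gives

$$
\mathbb P(E_r)\le1/r,\qquad \mathbb P'(E_r)\ge2/3-o(1). \tag{5}
$$

Put $U^*=C_1\cup\dots\cup C_{r-1}$ and

$$
\mathcal A_y=\{(S\cap W)\setminus U^*:S\text{ is queried and }S\cap Y=y\}.
$$

Let $G$ count the regions for which $\mathcal A_y$ contains a $C_r$-copy of $P$.

Fix the sequence, the seed, and a transcript consistent with the algorithm. The probability of this transcript is the probability that $v$ takes the recorded values, which is a product over regions. Each factor under $\mathbb P$ is at least half the factor under $\mathbb P'$, because $C_r$ is inactive in that region with probability $1/2$.

If $\mathcal A_y$ contains no copy, the two factors are equal. To see this, condition on the other active coalitions, whose union is some $U\subseteq U^*$. A copy present after deleting $U$ from the queries would remain a copy after deleting $U^*$, so Lemma A.1(1) applies. Consequently, for every event $E$,

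$$
\mathbb P(E)\ge\mathbb E'[2^{-G}\mathbf 1_E]. \tag{6}
$$

Under $\mathbb P'$, condition on $C_1,\dots,C_{r-1}$, the seed, and the transcript. The coalition $C_r$ is still uniform among the $k$-subsets of $W\setminus U^*$, a set of size $n'\ge n/3$. Since $\sum_y|\mathcal A_y|\le Q$, Lemma 3.3 yields

$$
\mathbb E'G\le\lambda:=Q\binom n{\le\rho}\Big/\binom{n'}k=O(Qn^{\rho-k}).
$$

Markov's inequality gives $\mathbb P'(G>6\lambda)\le1/6$. Equations (5) and (6) now imply

$$
1/r\ge(1/2-o(1))\,2^{-6\lambda}.
$$

Thus $\lambda=\Omega(\log n)$, and $Q=\Omega(n^{k-\rho}\log n)$. □

## B PROOFS FOR VARIANCE-BASED DIAGNOSIS

The lower bounds in Section 4 use one family of games, a banded and noisy variant of the hidden-period construction of Simon (1997). We first compute its means and variances.

### B.1 Games with Linked Pairs

Fix $C$ of size $k$, $0\le\theta\le1$, and $n^{-1/2}\le\delta\le1/4$. In each $C$-subcube, *link* $J$ pairs of opposite vertices. We use two choices: only the pair $\{T,T\cup C\}$, so that $J=1$, or all pairs $\{S,S\triangle C\}$, so that $J=2^{k-1}$.

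Assign a uniform sign $s(S)$ to every set. The two signs in a linked pair have correlation $(-1)^k\theta$, and different linked pairs and unlinked sets are mutually independent. Define

$$
v(S)=s(S)\,\mathbf 1\{\delta n\le|S|\le2\delta n\}.
$$

We call this range of sizes the *band*. Write $\mathbb P_C$ for the law of the game. Write $\mathbb P_0$ for the law at $\theta=0$, which does not depend on $C$.

For $|D|=d\le k$, put

$$
e_d=\sum_{B\subseteq D}\Pr_{T\sim p_D}(T\cup B\text{ is in the band}),
\qquad
\beta=\Pr_{T\sim p_C}(T\text{ is in the band}).
$$

These numbers do not depend on the choice of $C$ or $D$. Equation (1) gives $\beta=\Theta(\delta)$ and $e_k=2^k\beta+O(1/n)$.

**Lemma B.1 (Means and variances of linked games).** *With probability $1-o(1)$ under $\mathbb P_C$, uniformly in $\theta$ and $\delta$, the following hold up to additive error $2^{-\delta n/4}$, simultaneously for all $1\le|D|\le k$:*

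$$
\mu_D=0,\qquad
\sigma_D^2=e_{|D|}\quad(D\ne C),\qquad
\sigma_C^2=e_k+(2+o(1))J\theta\beta.
$$

*Proof.* All signs are centered, so $\mathbb E\mu_D=0$. If $D\ne C$ and $|D|\le k$, no $D$-subcube contains a linked pair. Its signs are independent, and $\mathbb E\mathcal E_D=e_{|D|}$.

For $D=C$, each linked pair with both members in the band adds $2\theta$ to $\mathbb E[\Delta_Cv(T)^2]$. For each of the $J$ pairs, this happens with $p_C$-probability $\beta+O(1/n)=(1+o(1))\beta$. Hence $\mathbb E\mathcal E_C=e_k+(2+o(1))J\theta\beta$.

Both $\mu_D$ and $\mathcal E_D$ are $p_D$-weighted sums of bounded terms, one for each $D$-subcube. Each term is correlated with at most $2^k$ others. A term vanishes unless $\delta n-k\le|T|\le n/2$. In this range, $\binom{n-1}{|T|}\ge2^{|T|-1}$, so $p_D(T)=O(2^{-\delta n})$. Both sums therefore have variance $O(2^{-\delta n})$.

Apply Chebyshev's inequality with deviation $2^{-\delta n/3}$ and take a union bound over $O(n^k)$ coalitions. The failure probability is $o(1)$ because $\delta n\ge\sqrt n$. The identity $\sigma_D^2=\mathcal E_D-\mu_D^2$ completes the proof. □

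### B.2 Proof of Theorem 4.1

*Proof.* Write $h=\lceil k/2\rceil$. Let $g=0$ for odd $k$ and $g=h$ for even $k$, so that $\gamma_k=\max\{2,g\}$.

**Upper bound.** For each correlation in the first two moments, we find a center $Z$ such that each of its sets $A_i$ satisfies

$$
|A_i\triangle Z|\le h-1,
\qquad\text{or}\qquad
|A_i\triangle Z|=h\ \text{ and }\ |A_i\cap Z|\le g. \tag{7}
$$

For a single set $A$, take $Z=A$. For two sets $A,B$, assume $|A\setminus B|\le|B\setminus A|$ and put $d=|A\triangle B|$. Take $Z=(A\cap B)\cup Z'$, where $Z'\subseteq B\setminus A$ has size $\lceil d/2\rceil-|A\setminus B|$. Then

$$
|A\triangle Z|=\lceil d/2\rceil,\qquad
|B\triangle Z|=\lfloor d/2\rfloor,\qquad
|A\cap Z|\le k-d.
$$

For odd $k$, distance $h$ occurs only for $A$ with $d=k$, and then $A\cap Z=\emptyset$. For even $k$, distance $h$ from $A$ forces $d\ge k-1$, so $|A\cap Z|\le1\le g$. Distance $h$ from $B$ forces $d=k$, so $|B\cap Z|=|Z'|\le g$. This proves Equation (7).

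Apply Proposition 3.2 with $\eta$ a sufficiently small constant multiple of $\varepsilon$. For $q\ge\eta$, the assumption $\varepsilon\ge n^{-1/k}$ gives $q^{-k}=O(n)$. In either case of Equation (7),

$$
n^{|A_i\triangle Z|}q^{2-|A_i\cap Z|}=O(n^hq^{2-g}).
$$

Equation (3) is therefore $O(n^h\varepsilon^{-\gamma_k}\log^5n)$.

**Lower bound at every order.** Take $J=1$, $\delta=1/4$, and $\theta=K\varepsilon$. Choose the constant $K$ so that $\theta\beta\ge3\varepsilon$, and choose $\varepsilon_k$ so that $\theta\le1/2$. By Lemma B.1, a successful algorithm distinguishes $\mathbb P_0$ from each $\mathbb P_C$ with advantage at least $1/3-o(1)$. By Pinsker's inequality, the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_C)$ between the laws of its seed and transcript is $\Omega(1)$.

An answer has different conditional laws under the two distributions only when it completes a linked pair. It then contributes at most $-\frac12\ln(1-\theta^2)\le\theta^2$ to the divergence. By the chain rule, the expected number under $\mathbb P_0$ of queried pairs with symmetric difference $C$ is $\Omega(\varepsilon^{-2})$. Summing over $C$ gives $\Omega(n^k\varepsilon^{-2})$ queried pairs at distance $k$ in expectation.

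We use the following consequence of Rashtchian & Raynaud (2019, Theorems 2 and 3). For fixed $k$, a family of $Q\le n^{k+2}$ subsets of $[n]$ has $O(Qn^{\lfloor k/2\rfloor}\log n)$ pairs at distance at most $k$. For $k=1$, this follows from the classical edge-isoperimetric inequality. We conclude that $Q=\Omega(n^h\varepsilon^{-2}/\log n)$. If $Q>n^{k+2}$, the same conclusion is immediate.

**Lower bound at even orders.** Let $k=2h$. Take $J=1$, $\theta=1$, and $\delta=K'\varepsilon$. Choose the constant $K'\ge1$ so that $\beta\ge3\varepsilon$, and decrease $\varepsilon_k$ so that $\delta\le1/4$. Note that $\delta\ge n^{-1/k}\ge n^{-1/2}$.

Again, a successful algorithm distinguishes $\mathbb P_0$ from each $\mathbb P_C$ with advantage at least $1/3-o(1)$. Its answers have the same law until it has queried two sets $T$ and $T\cup C$, with $T\cap C=\emptyset$, that both lie in the band. Under $\mathbb P_0$, it must therefore query such pairs for $\Omega(n^k)$ coalitions in expectation.

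Every set between $T$ and $T\cup C$ arises by inserting at most $h-1$ players into $T$ or deleting at most $h$ players from $T\cup C$. Applying these operations to all queries in the band produces

$$
O\big(Q(n^{h-1}+(\delta n)^h)\big)=O\big(Q(\delta n)^h\big)
$$

sets, since $\delta^hn\ge1$. By Lemma 3.3, this also bounds the number of coalitions with such a queried pair. Hence $Q=\Omega(n^h\varepsilon^{-h})$. The two lower bounds together give the exponent $\gamma_k$. □

### B.3 Proof of Theorem 4.2

*Proof.* Draw $C^*$ uniformly, and draw $v$ from $\mathbb P_{C^*}$ with $J=2^{k-1}$, $\theta=1$, and $\delta=1/4$. The first assertion follows from Lemma B.1 and $e_k=(1+o(1))2^k\beta$.

Let $F_C$ be the event that the algorithm outputs $C$ or queries two sets with symmetric difference $C$. For each seed, a transcript containing no such pair has the same probability under $\mathbb P_C$ and $\mathbb P_0$. The complement of $F_C$ consequently has the same probability under both laws, and

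$$
\mathbb P_C(\text{output }C)\le\mathbb P_C(F_C)=\mathbb P_0(F_C).
$$

Two sets with symmetric difference $C$ are opposite vertices of a $C$-subcube. Every member of that subcube is within distance $\lfloor k/2\rfloor$ of one of them. By Lemma 3.3, at most $1+Q\binom n{\le\lfloor k/2\rfloor}$ of the events $F_C$ occur in any execution. Averaging over $C$ proves the second assertion. □
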